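\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\DeclareMathOperator{\aut}{aut}
\DeclareMathOperator{\emb}{emb}
\newcommand{\one}{\mathbf{1}}

\title{Counting rooted subgraphs with one matrix identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maugis, Olhede and Wolfe proved that the copies of any rooted graph $F$ in a graph $G$ can be counted by basic matrix operations on the adjacency matrix of $G$. We prove this theorem in full generality from one explicit identity, which is checked entry by entry. The proof uses no induction, no algebra of rooted graphs and no M\"obius inversion. For simple graphs, we also derive their explicit running times for edge-rooted subgraphs on at most six vertices and for cycles of length at most nine, without tables of formulas.
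\end{abstract}

\section{Introduction}
How many triangles, cycles or cliques does a network contain, and at which vertices and edges do they sit? Matrix products have long been used to answer such questions for particular subgraphs; see for instance~\cite{NP,AYZ,EG,KLL}. The main theorem of Maugis, Olhede and Wolfe~\cite{MOW} says that matrix operations suffice for all subgraphs and all locations. Our purpose is to give it a direct proof.

\begin{Theorem}\label{thm1}
For every graph $F$ and every choice of roots, the table counting the copies of $F$ at each location of a graph $G$ is obtained from the adjacency matrix of $G$ by operator and entry-wise products, using constants that depend only on $F$, its roots and the order of $G$.
\end{Theorem}

The proof in~\cite{MOW} establishes four identities for moving roots, derives three closure properties, and then rebuilds $F$ by induction on its order. Later work offers a second route. Man\v{c}inska and Roberson~\cite[Theorem~8.4]{MR} generate all bi-labeled graphs, and hence all homomorphism matrices, from four elements. Grohe, Rattan and Seppelt~\cite[Lemma~9 and Proposition~10]{GRS} write homomorphism counts as products of elementary matrices indexed by tuples. To pass from homomorphisms to copies, one then inverts over the partitions of $V(F)$~\cite{Lov,CDM}.

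Our proof needs neither a decomposition of $F$ nor an inversion. Once matrices are indexed by maps $V(F)\to V(G)$, injectivity is a constant mask, each edge of $F$ is one further mask, and the roots are two constant factors. The ingredients are not new. On the diagonal, our edge masks are the adjacency matrices of~\cite{GRS}, which is the closest earlier construction. Selection matrices appear in~\cite{MOW}, and counting rooted copies by a sum over injective maps is standard (see, e.g.,~\cite[Appendix~G.3]{Puny}). What we add is that, put together in this way, they are the whole proof.

Theorem~\ref{thm1} makes no claim about speed. For the accompanying algorithms of~\cite{MOW} we give a separate argument. Fix $\omega\in[2,2.4]$ such that two $p\times p$ matrices can be multiplied in $O(p^\omega)$ operations; $\omega=2.38$ is admissible~\cite{CW}.

\begin{Theorem}\label{thm2}
Let $G$ be a simple graph with $n$ vertices, $m$ edges and $l$ paths of length two.
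\begin{enumerate}
\item[(i)] For any simple graph $F$ of order at most six rooted at an edge, the copies of $F$ at all edges of $G$ can be counted in $O(n+m+\min\{lm,m^\omega\})$ operations.
\item[(ii)] For $3\le k\le9$, the total number of $k$-cycles in $G$ can be computed in $O(n+m+\min\{l,m\}^2)$ operations.
\end{enumerate}
\end{Theorem}

In~\cite{MOW} these two costs are first stated as $O(\omega_4(2m,2l))$ and $O(\omega_6(2m,2l))$, and then evaluated as $O(\min\{lm,m^\omega\})$. Here $\omega_k(p,q)$ is the cost of multiplying $k$ matrices of size $p$ with $q$ entries each. Such a product can have $\min\{l,m\}^2$ non-zero entries, so apart from the time to read $G$, part~(ii) gives both forms for cycles. Part~(i) gives the evaluated form; we do not prove the $\omega_4$ form. A bound of $\widetilde O(m^2)$ for these cycles is due to Komarath, Kumar, Mishra and Sethia~\cite[Theorem~13]{KKMS}, whose proof uses matched treewidth and an inspection of eighteen graphs. We use one short lemma on closed walks instead.

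\section{Rooted graph counting}
We recall the two definitions of~\cite{MOW} that we need. Graphs are finite. In Theorem~\ref{thm1} they may be directed and may have loops: edges are ordered pairs, and an undirected graph is one whose edge set is symmetric.

\begin{Definition}[Bi-rooted graph]
A bi-rooted graph $F=[F,r,s]$ is a graph $F$ together with two tuples $r,s$ of its vertices. The tuples may be empty, overlap, or have repeated entries. We write $\aut(F)$ for the number of automorphisms of $F$ that fix every entry of $r$ and $s$.
\end{Definition}

\begin{Definition}[Connection matrix]
For $i\in V(G)^{|r|}$ and $j\in V(G)^{|s|}$, the entry $\kappa(F,G)_{ij}$ is the number of subgraphs of $G$, induced or not, onto which $F$ has an isomorphism sending $r$ to $i$ and $s$ to $j$.
\end{Definition}

For example, a single edge with $r=1$ and $s=2$ gives the adjacency matrix $A$. For simple $G$, the path $1,2,3$ with $r=12$ and $s=23$ gives the non-backtracking matrix $B$, indexed by pairs of vertices. We call $F$ \emph{edge-rooted} if $r$ is an edge and $s$ is empty.

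A \emph{homomorphism} is a map $x:V(F)\to V(G)$ that sends edges to edges, and an \emph{embedding} is an injective homomorphism. The \emph{image} of an embedding is the subgraph with vertices $x(V(F))$ and edges $x(E(F))$.

\section{Main Results}
We now give the precise form of Theorem~\ref{thm1} and outline both proofs. As in~\cite{MOW}, let $\mathfrak F$ be the set of formulas in one matrix argument built from operator, entry-wise and Kronecker products, vectorizations, transposes and constants. As in that paper, a constant may depend on the order $n$ of $G$, but not on its edges.

Take $V(F)=[k]$ and $V(G)=[n]$, and index rows by the maps $x:[k]\to[n]$. We use two kinds of constants:
\begin{itemize}
\item[--] for a tuple $t$ of vertices of $F$, the $0/1$ matrix $P_t$ with columns indexed by $[n]^{|t|}$, where $(P_t)_{xi}=1$ exactly when $x(t)=i$;
\item[--] the diagonal $0/1$ matrix $D$, where $D_{xx}=1$ exactly when $x$ is injective.
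\end{itemize}
Write $\odot$ for the entry-wise product.

\paragraph{Theorem~\ref{thm1}.}
\emph{For every bi-rooted graph $F$ there is $f_F\in\mathfrak F$ such that $\kappa(F,G)=f_F(A)$ for every graph $G$ with adjacency matrix $A$. Namely,}
\begin{equation}\label{main}
\kappa(F,G)=\frac1{\aut(F)}\,P_r^\top\Big(D\odot\bigodot_{uv\in E(F)}P_uAP_v^\top\Big)P_s .
\end{equation}
\emph{Moreover, $D$ and the $P_t$ are given by formulas, the same for all $n$, in three constants: the identity $I$, the all-ones vector $\one$ and the matrix $\one\one^\top-I$, all of size $n$.}

\medskip
The bracket marks the embeddings of $F$ on its diagonal, and the outer factors tally them by the position of the roots. The complete proof is the first paragraph of Section~\ref{pf1}.

As an example, take the path $1,2,3$ with $r=1$ and $s=3$, and let $G$ be simple. Entry $ij$ of~\eqref{main} is the sum of $A_{iw}A_{wj}$ over all $w$ such that $i,w,j$ are distinct. We recover $A^2$ with its diagonal erased.

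The same identity gives formulas in $B$. These are obtained in~\cite[Theorem~2*]{MOW} for edge-rooted graphs of order at most six, but the order and the roots play no role.

\begin{Proposition}\label{prop}
Let $F$ and $G$ be simple, and suppose that every edge of $F$ lies on a path of length two. Then~\eqref{main} still holds when the product over edges is replaced by $\bigodot P_{uv}BP_{vw}^\top$, taken over all paths $u,v,w$ of $F$.
\end{Proposition}

The hypothesis holds for every connected $F$ of order at least three. Some such hypothesis is needed, since $B=0$ whenever $G$ is a matching.

Formula~\eqref{main} runs over $n^k$ maps. To prove Theorem~\ref{thm2} we save time by grouping the vertices of $F$ into edges, following the clique algorithms of~\cite{NP,EG,MOW} and the matched decompositions of~\cite{KKMS}. After the standard reduction to homomorphisms, a maximal matching turns each connected pattern of order at most six into the single formula~\eqref{six} below. For the $6$-clique this is the formula $(X\odot X^2)\one/4!$ of~\cite{MOW}, where $X$ records which pairs of directed edges span a $4$-clique. For cycles, we show that fixing the position of one well-chosen edge always leaves a forest.

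\section{Conclusion}
Matrix operations count all rooted subgraphs because every condition defining an embedding is an entry-wise mask, and every sum over embeddings is a product with a constant matrix. Only the masks for the edges involve $G$. No rule for gluing rooted graphs is required.

Fast counting is a separate matter, and there the structure of $F$ does enter. We leave open the bound $O(\omega_4(2m,2l))$ for order six. It does not follow directly from the $6$-clique formula: when $G$ is complete, $X$ has $n(n-1)(n-2)(n-3)$ non-zero entries, while $2l=n(n-1)(n-2)$.

\section{Appendix}
We use the following notation.
\begin{itemize}
\item[--] $\otimes$ is the Kronecker product, and $\one$ is an all-ones column of the appropriate size. An empty entry-wise product is an all-ones matrix.
\item[--] $H-u$ is the graph $H$ with the vertex $u$ deleted.
\item[--] Running times count arithmetic operations and memory accesses at unit cost, with $G$ given by adjacency lists.
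\end{itemize}

\subsection{Proof of Theorem~\ref{thm1}}\label{pf1}

\begin{proof}
Row $x$ of $P_u$ has a single $1$, in column $x(u)$, so
\[
(P_uAP_v^\top)_{xx}=A_{x(u)x(v)} .
\]
Hence the bracket $M$ in~\eqref{main} is diagonal, and $M_{xx}$ is $1$ if $x$ is an embedding and $0$ otherwise. Therefore $(P_r^\top MP_s)_{ij}$ is the number of embeddings with $x(r)=i$ and $x(s)=j$. Their images are the subgraphs counted by $\kappa(F,G)_{ij}$. Two of these embeddings, $x$ and $y$, have the same image exactly when $y=x\circ\alpha$ for an automorphism $\alpha$ fixing the roots. Each image thus arises $\aut(F)$ times, which proves~\eqref{main}.

For the last assertion, $P_u=\one\otimes\cdots\otimes I\otimes\cdots\otimes\one$, with $k$ factors and $I$ in position $u$, and $P_\emptyset=\one^{\otimes k}$. Let $Q_q$ be the analogous product with $|t|$ factors and $I$ in position $q$. Comparing entries,
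\[
P_t=\bigodot_{q=1}^{|t|}P_{t_q}Q_q^\top,
\qquad
D=I^{\otimes k}\odot\bigodot_{u<v}P_u(\one\one^\top-I)P_v^\top .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
For injective $x$ we have $(P_{uv}BP_{vw}^\top)_{xx}=A_{x(u)x(v)}A_{x(v)x(w)}$. The paths cover $E(F)$, so the bracket is the same matrix $M$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm2}}
All graphs are now simple.

\paragraph{Reduction to homomorphisms.}
This step is classical~\cite{Lov,CDM}. Let $\hom(F)$ and $\emb(F)$ count homomorphisms and embeddings into $G$, for each position of the roots. Sorting homomorphisms by their fibres gives
\[
\hom(F)=\sum_\pi\emb(F/\pi),
\]
where $\pi$ runs over the partitions of $V(F)$ into independent sets and the quotient $F/\pi$ merges each class to a vertex. One term is $\emb(F)$ and the others have fewer vertices. By induction, $\kappa(F,G)=\emb(F)/\aut(F)$ is a fixed linear combination of the $\hom(H)$, with $H$ a quotient of $F$. A root edge remains an edge in $H$, and a quotient of the $k$-cycle is traced out by a closed walk of length $k$.

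Homomorphism counts multiply over the components of $H$. An isolated vertex contributes $n$, and any other unrooted component can be rooted at an edge and its counts summed. So we may take $H$ connected. Components of $G$ with at most two vertices then cost constant time each, and we set them aside in time $O(n+m)$. This leaves $l$ unchanged and does not increase $m$. In what remains, every edge lies on a path of length two, so
\begin{equation}\label{size}
n\le2m,\qquad m\le2l,\qquad \sum_v\deg(v)^2=2l+2m\le6l .
\end{equation}
The last sum is the number of walks of length two. It now suffices to reach $O(m^\omega)$ and $O(lm)$ for~(i), and $O(m^2)$ for~(ii). Each of these allows us to tabulate $A$.

\paragraph{Order at most six, in time $O(m^\omega)$.}
Let $H$ have root edge $\rho$ and at least three vertices, since otherwise $\hom(H)=\one$. Extend $\rho$ to a maximal matching, and call its edges and the unmatched vertices \emph{blocks}. Choose a block $\sigma\ne\rho$, taking an edge if there is one. No edge of $H$ joins two of the remaining blocks: either only one remains, or they are all unmatched vertices.

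A \emph{position} of a block is a directed edge of $G$ or a vertex of $G$, according to its type. There are at most $2m$ of them. For blocks $\beta,\gamma$, let $X_{\beta\gamma}$ be the $0/1$ matrix recording which pairs of positions send all edges of $H$ between $\beta$ and $\gamma$ to edges of $G$. Once $\rho$ and $\sigma$ are placed, the other blocks are placed independently, so
\begin{equation}\label{six}
\hom(H)=\Big(X_{\rho\sigma}\odot\bigodot_{\tau\ne\rho,\sigma}X_{\rho\tau}X_{\tau\sigma}\Big)\one .
\end{equation}
This takes at most three matrix products and $O(m^2)$ other operations, hence $O(m^\omega)$ in all.

\paragraph{Order at most six, in time $O(lm)$.}
Call a matrix \emph{sparse} if it has $O(l)$ rows, columns and non-zero entries.

\begin{Lemma}\label{sparse}
If the block $\beta$ is an edge and $\beta\cup\gamma$ does not induce a $4$-clique in $H$, then $X_{\beta\gamma}$ is a product of at most two sparse matrices.
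\end{Lemma}

\begin{proof}
If no edge joins the blocks, then $X_{\beta\gamma}=\one\one^\top$. If $\gamma$ is a vertex with a neighbour in $\beta$, each non-zero entry corresponds to a walk of length two, and~\eqref{size} applies.

Otherwise, the four pairs between the two blocks include an edge and a non-edge. So some vertex has exactly one neighbour in the opposite block. After transposing if necessary, write $\beta=\{a,b\}$ and $\gamma=\{c,d\}$, with $ac$ an edge and $ad$ a non-edge. Let $S=\{b,c\}$ if $bd$ is an edge, and $S=\{c\}$ if not. We factor through the maps $z:S\to V(G)$, using two $0/1$ matrices:
\begin{itemize}
\item[--] $Y$ has a $1$ when a position of $\beta$ agrees with $z$ on $\beta\cap S$, and together they send the edges from $\beta$ to $c$ to edges;
\item[--] $Z$ has a $1$ when $z$ agrees with a position of $\gamma$ at $c$, and together they send $bd$, if present, to an edge.
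\end{itemize}
Exactly one $z$ agrees with a given pair of positions, so $X_{\beta\gamma}=YZ$. A non-zero entry of $Y$ is determined by the image of the walk $b,a,c$. A non-zero entry of $Z$ is determined by the image of the walk $b,d,c$ if $bd$ is an edge, and by that of $c,d$ if not. By~\eqref{size}, both matrices are sparse once the unused $z$ are dropped.
\end{proof}

Suppose $H$ is not the $6$-clique. If $\tau$ is a vertex, Lemma~\ref{sparse} applies to $X_{\rho\tau}$. If $\tau$ is an edge, there are exactly three blocks, and we name $\sigma$ and $\tau$ so that a non-edge of $H$ meets $\tau$. The lemma then applies to $X_{\rho\tau}$ or to $X_{\tau\sigma}$. In both cases we list the sparse factors by enumerating walks, and multiply by them one at a time. Each product in~\eqref{six} then costs $O(lm)$.

For the $6$-clique we split by degree, in the manner of~\cite{AYZ}. We may assume $l<m^{\omega-1}$, since otherwise $m^\omega\le lm$. Put $\Delta=m^{1/\omega}$. Treat in turn each vertex $v$ whose original degree is at most $\Delta$, and delete it afterwards. For each triangle $vww'$ of the current graph, the $6$-cliques containing it correspond to the triangles among the common neighbours of $v,w,w'$. There are at most $\Delta$ such neighbours, so cubing their adjacency matrix counts these cliques in time $O(\Delta^\omega)=O(m)$. This is the contribution of the cliques through $v$ to the edge $ww'$. Summing over $w'$ and dividing by $4$ gives their contribution to $vw$. We examine $O(l)$ triples $vww'$ altogether, so this stage costs $O(lm)$.

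The vertices left have original degree above $\Delta$, so by~\eqref{size} they span at most $6l/\Delta$ edges. On this graph~\eqref{six} costs $O((l/\Delta)^\omega)=O(l^\omega/m)$. As $l^{\omega-1}\le m^{(\omega-1)^2}\le m^2$, this is $O(lm)$. Part~(i) follows.

\paragraph{Cycles of length at most nine.}
\begin{Lemma}\label{walk}
If a closed walk of length at most nine traverses every edge of a connected graph $H$ of order at least two, then $H$ has an edge $uv$ such that $H-u-v$ is a forest.
\end{Lemma}

\begin{proof}
Let $u$ have maximum degree. If $\deg(u)\le2$, then $H$ is a path or a cycle and any edge will do. Otherwise the walk visits $u$ at least twice, so at most five of its steps lie in $H-u$. Removing the visits to $u$ cuts the walk into \emph{segments}, each of which begins and ends at a neighbour of $u$. We seek a neighbour $v$ of $u$ lying on every cycle of $H-u$. If there is no cycle, any neighbour works.

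Suppose $H-u$ has more than one cycle. Having at most five edges, its edges form two triangles with a common side, and each is traversed once. Let $v$ be an end of that side, so that $v$ lies on every cycle. The walk has an even number of steps at $v$, and three of them lie in $H-u$. Hence $v$ is adjacent to $u$.

Suppose finally that $H-u$ has exactly one cycle $C$, and that $C$ contains no neighbour of $u$. A segment meeting $C$ then begins and ends outside $C$, so it has two steps not on $C$. At least three further steps are needed to cover $C$. This uses all five steps. So $C$ is a triangle $cc'c''$, one segment is $p,c,c',c'',c,q$, and the only other segment is a single vertex. But then
\[
\deg(u)\le|\{p,q\}|+1<|\{p,q\}|+2\le\deg(c),
\]
contrary to the choice of $u$. So $C$ contains a neighbour $v$ of $u$.
\end{proof}

Let $H$ be a quotient of the $k$-cycle, with $k\le9$, and take $uv$ from Lemma~\ref{walk}. Fix one of the $2m$ positions of $uv$. For each other vertex $w$ of $H$, let $\lambda_w$ be the indicator vector of the vertices of $G$ that are adjacent to the images of all neighbours of $w$ in $\{u,v\}$. Root each tree of $H-u-v$, and compute from the leaves upwards
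\[
h_w=\lambda_w\odot\bigodot_{w'\text{ a child of }w}Ah_{w'} .
\]
Entry $i$ of $h_w$ counts the admissible placements of the subtree below $w$ that send $w$ to $i$. So the number of homomorphisms extending the chosen position is the product of $\one^\top h_w$ over the roots $w$ of the trees. This costs $O(m)$ for each position, and $O(m^2)$ in all. Part~(ii) follows.\qed

\end{document}
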